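\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\KK}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\OO}{\mathcal O}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1.} \emph{#2}}

\title{Sharp Continuity Thresholds for the Approximate Controllability of Nonlocal Stochastic Heat Equations with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

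\begin{abstract}
\noindent We determine how much continuity of the coefficients is needed for the approximate controllability of a stochastic heat equation with a scalar memory kernel. The coefficients are bounded, the integral initial condition is imposed in the mean, and solutions are adapted to a trace-class Wiener process of infinite rank. The answer depends on the control operator $C$. For $C=(-\Delta)^{-\beta}$, $\beta\ge0$, a concave modulus $\omega$ guarantees approximate controllability if and only if $\liminf_{r\to0}\omega(r)\,r^{-(1+2\beta)/(2+2\beta)}=0$. For a control acting on a nonempty, non-dense open set, the exact condition is $\int_0^1r\,\omega(r)^{-2}\dd r=\infty$. When $C$ is multiplication by an arbitrary bounded function, we compute the critical H\"older exponent. In each negative case we construct a noise coefficient for which no adapted, integrable control and no initial state produce an adapted solution. In particular, continuity alone, as assumed in a recent theorem of Ly et al., does not suffice.
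\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification:}} 93B05, 60H15, 45K05, 93E03.

\section{Introduction}

This paper identifies the moduli of continuity of $f$ and $g$ that guarantee the approximate controllability of the system
\begin{gather}
\mathrm dX(t)=\Big[AX(t)+\int_0^t\theta(t-s)AX(s)\dd s+Cu(t)+f(t,X(t))\Big]\mathrm dt+g(t,X(t))\dd W(t),\label{sys}\\
X(0)=\E h(X),\qquad h(X)=\int_0^c\zeta(s,X(s))\dd s,\label{init}
\end{gather}
on $J=[0,c]$. The state lies in a Hilbert space $\HH$, the operator $A$ is negative and self-adjoint with compact resolvent, $\theta$ is a scalar kernel, and $C:\UU\to\HH$ is bounded. States and controls are adapted to the filtration generated by the Wiener process $W$. The initial state is therefore deterministic, which is why we impose \eqref{init} in the mean. Our negative results hold for every initial state, so they also cover the condition $X(0)=h(X)$.

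Nonlocal initial conditions go back to Byszewski \cite{By}, and a recurring aim since then has been to remove Lipschitz assumptions. Following Ding and Li \cite{DL}, Ly et al.\ \cite[Theorem 4.2]{Ly} state that a system of the form \eqref{sys}, with $X(0)=h(X)$, inherits approximate controllability from its linear part when the resolvent operator is compact and $f,g$ are bounded and continuous. Their proof uses Schauder's theorem in a space of $L^2(\Omega;\HH)$-valued functions. A compact operator on $\HH$ does not act compactly on $L^2(\Omega;\HH)$, however, and we shall see that the statement fails in this generality. The question is then how far the Lipschitz condition can be relaxed.

For equations with a prescribed drift, much is known. The condition
\begin{equation}\label{O}\tag{O}
\int_0^1\frac{r\dd r}{\omega(r)^2}=\infty
\end{equation}
on the modulus $\omega$ of the noise coefficient comes from the work of Watanabe and Yamada \cite{WY} on pathwise uniqueness in several dimensions; see also Taniguchi \cite{Ta}. Barlow \cite{Ba} found scalar equations with a continuous noise coefficient and no strong solution. Le Jan and Raimond \cite{LR} showed that trajectories can split in non-Lipschitz Brownian vector fields. Recent counterexamples with additive noise are due to Hess-Childs and Rowan \cite{HR} and to Luo and Zhao \cite{LZ}.

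These examples do not settle the control problem, because the controller may choose a different drift. This freedom matters. In the generalized coupling method of Kulik and Scheutzow \cite{KS}, a small auxiliary drift keeps two solutions together when the noise coefficient is H\"older continuous of order greater than $1/2$. They use it to prove weak uniqueness; for heat equations see \cite{Han} and the references there. A counterexample to controllability must defeat all adapted controls at once, and a sharp one must measure how well $C$ acts at each scale. We know of no earlier result that gives the threshold as a function of $C$.

Our main contributions are the following. Throughout, $f,g,\zeta$ are bounded, $\omega$ is concave and $W$ has infinite rank. In the last three items $A$ is the Dirichlet Laplacian of a bounded smooth domain.
\begin{itemize}
\item For every $C$, the system is approximately controllable if $f$ and $g$ have a modulus $\omega$ with
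\begin{equation}\label{S}\tag{S}
\liminf_{r\to0}\frac{\omega(r)^2}{r^2\Lambda(r)}=0,\qquad\text{where}\quad
\Lambda(r)=\inf_{\phi\in\mathcal D(A),\,\|\phi\|=1}\big(\|A\phi\|^2+r^{-2}\|C^*\phi\|^2\big)^{1/2}.
\end{equation}
\item For $C=(-A)^{-\beta}$, this condition on $\omega$ is also necessary. The critical H\"older exponent is $(1+2\beta)/(2+2\beta)$, and there is a counterexample at that exponent.
\item For a control on a nonempty, non-dense open set, \eqref{O} is necessary and sufficient. Such a control gains nothing over the classical condition for the uncontrolled equation.
\item If $C$ is multiplication by any bounded function, the critical H\"older exponent is
\begin{equation}\label{alpha}
\alpha_*=1-\frac12\limsup_{r\to0}\frac{\log\Lambda(r)}{\log(1/r)}.
\end{equation}
\end{itemize}
In all our counterexamples the reachable set is empty, even if the controls are only required to be almost surely integrable in time.

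Section \ref{s2} collects the probabilistic and linear tools. Section \ref{s3} proves the existence theorem and constructs the counterexamples. Section \ref{s4} derives the controllability criteria, and Section \ref{s5} treats a control weight that vanishes at one point.

\section{Preliminary results}\label{s2}

All Hilbert spaces are real and separable, and $*$ denotes convolution over $[0,t]$.

\subsection{Wiener process}

Let $W$ be a $\mathcal Q$-Wiener process in a Hilbert space $\mathbb Y$, where $\mathcal Q$ has finite trace and infinite rank. Let $(\F_t)$ be its augmented natural filtration, and let $L_2^0$ be the space of Hilbert--Schmidt operators from $\mathcal Q^{1/2}\mathbb Y$ to $\HH$. By diagonalizing $\mathcal Q$, we identify $W$ with a sequence $(w_i)$ of independent standard Brownian motions, and $L_2^0$ with $\ell^2(\HH)$.

We write $L^2_\F(E)$ for the space of progressively measurable $E$-valued processes with $\|Y\|_\F^2=\E\int_0^c\|Y\|^2\dd t<\infty$. A map between such spaces is \emph{causal} if, for every $t$, its output on $[0,t]$ depends only on its input on $[0,t]$. Put $\KK=\HH\times L_2^0$. For $\xi=(\xi_1,\xi_2)\in L^2_\F(\KK)$ write $\xi(\mathrm ds)=\xi_1(s)\dd s+\xi_2(s)\dd W(s)$. For deterministic operators $B(s)$, the Cauchy--Schwarz inequality and It\^o's isometry give
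\begin{equation}\label{iso}
\E\Big\|\int_0^cB(s)\,\xi(\mathrm ds)\Big\|^2\le(1+c)\int_0^c\|B(s)\|^2\,\E\|\xi(s)\|^2\dd s.
\end{equation}

Let $\widetilde W$ be an independent copy of $W$, and put $W^\rho=\rho W+\sqrt{1-\rho^2}\,\widetilde W$ for $\frac12\le\rho<1$. The idea of testing adaptedness with such correlated copies is due to Tsirelson \cite{Ts}.

\begin{lemma}\label{copy}
If $\Xi$ is a Borel map from $C(J;\mathbb Y)$ to a separable Banach space, then $\Xi(W^\rho)\to\Xi(W)$ in probability as $\rho\to1$.
\end{lemma}
\begin{proof}
By Lusin's theorem, $\Xi$ is uniformly continuous on a compact set that contains $W$ with probability at least $1-\varepsilon$. This set contains $W^\rho$ with the same probability, and $W^\rho\to W$ almost surely.
\end{proof}

\begin{lemma}\label{ball}
Let $k\ge1$. In any filtration, let $\mathcal M$ be a continuous martingale in $\mathbb R^{2k+2}$ that starts from $0$ at time $t_*$ and has brackets $\langle\mathcal M^i,\mathcal M^l\rangle=\delta_{il}\,q/(2k+2)$. Let $Z$ be a random vector measurable at time $t_*$. Then for $t\ge t_*$ and $r,V>0$,
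\[
\PP\big(\|Z+\mathcal M(t)\|\le r,\ q(t)\ge V\big)\le(er^2/V)^k.
\]
\end{lemma}
\begin{proof}
By the time-change theorem \cite[Chapter V]{RY}, on an extension of the probability space we have $\mathcal M=B(q/(2k+2))$, where $B$ is a standard Brownian motion independent of the $\sigma$-field at time $t_*$. A Brownian motion in $\mathbb R^{2k+2}$ started at $y$ hits the centred closed ball of radius $r$ with probability at most $(r/\|y\|)^{2k}$. By the Markov property at $s=V/(2k+2)$, our probability is at most $r^{2k}\sup_z\E\|z+B(s)\|^{-2k}$.

Let $p_\sigma$ be the heat kernel. The function $\|y\|^{-2k}$ is a multiple of $\int_0^\infty p_\sigma(y)\dd\sigma$, so the last expectation is the same multiple of $\int_s^\infty p_\sigma(z)\dd\sigma$. It is therefore largest at $z=0$, where it equals $(2s)^{-k}/k!$. Finally, $(k+1)^k/k!=\prod_{i\le k}(1+1/i)^i\le e^k$.
\end{proof}

\subsection{Integrodifferential equation}

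The following assumptions hold throughout.
\begin{enumerate}
\item[\textbf{(R1)}] $A$ is self-adjoint, and $Ae_n=-\mu_ne_n$ for an orthonormal basis $(e_n)$ of $\HH$, where $0<\mu_1\le\mu_2\le\cdots\to\infty$.
\item[\textbf{(R2)}] $\theta\in C^1([0,\infty);\mathbb R)$.
\end{enumerate}
The resolvent operator of Grimmer \cite{Gr} is then given by $R(t)e_n=y_n(t)e_n$, where $y_n'=-\mu_n(y_n+\theta*y_n)$ and $y_n(0)=1$. Norms of functions of time are taken over $J$.

\begin{lemma}\label{res}
There is $M\ge1$ such that $\|y_n\|_\infty+\|y_n'\|_{L^1}+\mu_n\|y_n\|_{L^1}\le M$ for all $n$. For $t>0$, the operator $R(t)$ is self-adjoint, compact and norm continuous in $t$.
\end{lemma}
\begin{proof}
Variation of constants gives $|y_n(t)|\le e^{-\mu_nt}+\|\theta\|_\infty\int_0^t|y_n|$. By Gronwall's lemma, $\mu_n\|y_n\|_{L^1}\le e^{c\|\theta\|_\infty}$. The equation then bounds $\|y_n'\|_{L^1}$, and hence $\|y_n\|_\infty$. The first inequality also shows that $y_n\to0$ uniformly on each $[\delta,c]$ with $\delta>0$, which gives the last assertion.
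\end{proof}

Put $Lu=R*Cu$ and $(\G\xi)(t)=\int_0^tR(t-s)\,\xi(\mathrm ds)$. Let $(\T_\eta Y)(t)=\mathbf 1_{t\ge\eta}Y(t-\eta)$ be the delay operator. If $R$ is extended by zero to negative times, Lemma \ref{res} gives $\int_0^c\|R(t)-R(t-\eta)\|^2\dd t\to0$. Hence, in operator norm on the spaces $L^2_\F$,
\begin{equation}\label{delay}
\|(I-\T_\eta)\G\|+\|(I-\T_\eta)L\|\to0\qquad(\eta\to0).
\end{equation}

\begin{definition}
Let $f$ and $g$ be bounded Borel maps from $J\times\HH$ to $\HH$ and $L_2^0$, and write $F(X)(t)=(f(t,X(t)),g(t,X(t)))$. Let $u$ be progressively measurable with $\int_0^c\|u\|\dd t<\infty$ a.s. A progressively measurable process $X$ is a \emph{mild solution} of \eqref{sys} with control $u$ and initial state $x\in\HH$ if, for each $t\in J$,
\[
X(t)=R(t)x+(Lu)(t)+(\G F(X))(t)\quad\text{a.s.}
\]
The \emph{reachable set} consists of the values $X(c)$ of the mild solutions that satisfy \eqref{init} and have $u\in L^2_\F(\UU)$. The system is \emph{approximately controllable} if this set is dense in $L^2(\Omega,\F_c;\HH)$.
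\end{definition}

\begin{lemma}\label{weak}
A mild solution has a continuous version. With $V(t)=x+\int_0^tCu\dd s+\int_0^tF(X)(\mathrm ds)$, it satisfies
\[
\langle X(t),\phi\rangle=\langle V(t),\phi\rangle+\int_0^t\langle X+\theta*X,A\phi\rangle\dd s,\qquad\phi\in\mathcal D(A).
\]
\end{lemma}
\begin{proof}
Let $N_n$ be the $n$th coordinate of $\int_0^\cdot g(s,X)\dd W$. Integration by parts shows that the $n$th coordinate of the stochastic convolution is $N_n+y_n'*N_n$. This is continuous and bounded by $M\sup|N_n|$. Doob's inequality gives $\E\sum_n\sup|N_n|^2<\infty$, so the stochastic convolution is continuous in $\HH$. The other terms are continuous because $R$ is strongly continuous.

In the same way the coordinates of $X$ satisfy $X_n=V_n+y_n'*V_n$, so that $1*X_n=y_n*V_n$. The equation for $y_n$ now gives $X_n-V_n=-\mu_n\,1*(X_n+\theta*X_n)$. This is the claim for $\phi=e_n$, and it extends to $\mathcal D(A)$ by density in the graph norm.
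\end{proof}

The next lemma explains the role of the function $\Lambda$ defined in \eqref{S}. It bounds how well an adapted control can cancel a disturbance. Put $K_0^2=2(1+c)M^2$.

\begin{lemma}\label{cheap}
For each $r>0$ there is a causal linear map $\mathcal U_r:L^2_\F(\KK)\to L^2_\F(\UU)$ such that
\[
\|(\G+L\,\mathcal U_r)\xi\|_\F^2+r^2\|\mathcal U_r\xi\|_\F^2\le K_0^2\,\Lambda(r)^{-1}\|\xi\|_\F^2.
\]
\end{lemma}
\begin{proof}
We first work with deterministic functions and the norms of $L^2(J)$. For $x\in\HH$ put
\[
\varphi=(I+r^{-2}LL^*)^{-1}R(\cdot)x,\qquad Ux=-r^{-2}L^*\varphi,\qquad\psi(s)=\int_s^cR(t-s)\varphi(t)\dd t.
\]
Then $\varphi=R(\cdot)x+LUx$ and $L^*\varphi=C^*\psi$. Moreover,
\[
\mathcal E:=\|\varphi\|^2+r^2\|Ux\|^2=\|\varphi\|^2+r^{-2}\|C^*\psi\|^2=\langle R(\cdot)x,\varphi\rangle=\langle x,\psi(0)\rangle.
\]
Lemma \ref{res} and Young's inequality, applied to each coordinate, give $\|\psi'\|\le M\|\varphi\|$ and $\|A\psi\|\le M\|\varphi\|$. By the definition of $\Lambda$, it follows that $\Lambda(r)\|\psi\|\le M\mathcal E^{1/2}$. Since $\psi(c)=0$,
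\[
\|\psi(0)\|^2\le2\|\psi'\|\,\|\psi\|\le2M^2\mathcal E/\Lambda(r).
\]
Therefore $\mathcal E\le2M^2\|x\|^2/\Lambda(r)$.

Now define $\mathcal U_r\xi=\int_0^c\T_sU\,\xi(\mathrm ds)$, an integral with values in $L^2(J;\UU)$. Its restriction to $[0,t]$ involves only $s\le t$, so it is adapted and depends causally on $\xi$. The operator $L$ commutes with $\T_s$, so the stochastic Fubini theorem gives
\[
(\G+L\,\mathcal U_r)\xi=\int_0^c\T_s\big(R(\cdot)+LU\big)\,\xi(\mathrm ds).
\]
It remains to apply \eqref{iso} with $B(s)x=(\T_s\varphi,\,r\T_sUx)$.
\end{proof}

\section{Existence and non-existence of mild solutions of system \eqref{sys}}\label{s3}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Then $\omega(r)/r$ is nonincreasing, and
\begin{equation}\label{conc}
\omega(s)\le\omega(r)\max(1,s/r),\qquad r>0,\ s\ge0.
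\end{equation}
We consider the following hypothesis.
\begin{enumerate}
\item[\textbf{(H1)}] The maps $f,g$ are bounded and Borel, and there is $K$ such that, for all $t,x,y$,
\[
\|f(t,x)-f(t,y)\|+\|g(t,x)-g(t,y)\|_{L_2^0}\le K\omega(\|x-y\|).
\]
\end{enumerate}

\begin{theorem}\label{exist}
Assume \textbf{(H1)} and either \eqref{O} or \eqref{S}. For every $\varepsilon>0$ there is a continuous causal map $Y\mapsto(\xi,v)$ from $L^2_\F(\HH)$ to $L^2_\F(\KK)\times L^2_\F(\UU)$ such that
\[
\xi=F(Y+\G\xi+Lv),\qquad\|v\|_\F\le\varepsilon.
\]
In particular, if $Y=R(\cdot)x+Lu$ with $u\in L^2_\F(\UU)$, then $Y+\G\xi+Lv$ is a mild solution with control $u+v$.
\end{theorem}
\begin{proof}
By \eqref{conc}, $\omega(s)^2\le\omega(r)^2(1+s^2/r^2)$. We integrate this with $s=\|X-X'\|$ and with $r$ equal to the $L^2$ norm of $X-X'$. After multiplying $\omega$ by a constant, we obtain
\begin{equation}\label{Fmod}
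\|F(X)-F(X')\|_\F\le\omega(\|X-X'\|_\F),
\end{equation}
and the same inequality in $L^2(\Omega)$ at each fixed time. We call $\|F(Y+\G\xi+Lv)-\xi\|_\F$ the \emph{defect} of $(\xi,v)$.

\step{1}{Approximate solutions.} We use Tonelli's delay device. For $\eta>0$ consider the equation $\xi^\eta=F(Y+\T_\eta\G\xi^\eta)$. Because of the delay, its Picard iterates from $0$ are stationary after $\lceil c/\eta\rceil$ steps. It thus has a solution that is continuous and causal in $Y$. As $F$ is bounded, \eqref{delay} and \eqref{Fmod} show that the defect of $(\xi^\eta,0)$ tends to $0$ with $\eta$, uniformly in $Y$.

\step{2}{The case \eqref{O}.} This is the classical argument. Let $(\xi,0)$ and $(\xi',0)$ have defect at most $\delta$, and put $p(t)=\E\int_0^t\|\xi-\xi'\|^2\dd s$. By \eqref{iso} and \eqref{conc},
\[
p(t)\le8\delta^2+K_0^2\int_0^t\omega\big(\sqrt{p(s)}\big)^2\dd s.
\]
Bihari's inequality and \eqref{O} bound $p(c)$ by a function of $\delta$ that tends to $0$. Hence $\xi^\eta$ converges uniformly in $Y$. Its limit, with $v=0$, has the required properties.

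\step{3}{The case \eqref{S}.} Choose $r_n\to0$ such that $\sum\omega(r_n)<\infty$ and the numbers
\[
\nu_n=\frac{K_0\,\omega(r_n)}{r_n\sqrt{\Lambda(r_n)}}
\]
satisfy $\nu_n\le\frac12$ and $4\sum\nu_n\le\varepsilon$. We construct continuous causal maps $Y\mapsto(\xi^n,v^n)$ whose defect is at most $\omega(r_n)$ for all $Y$. Step 1 provides the first one, with $v^1=0$.

Given $(\xi^n,v^n)$, put $X^n=Y+\G\xi^n+Lv^n$ and $\mathcal S=\G+L\,\mathcal U_{r_n}$. As in Step 1, the delayed equation
\[
\chi=F(X^n+\T_\eta\mathcal S\chi)-\xi^n
\]
has a solution $\chi\in L^2_\F(\KK)$ that is continuous and causal in $Y$. By \eqref{Fmod}, \eqref{conc} and Lemma \ref{cheap},
\[
\|\chi\|_\F\le\omega(r_n)+\omega(\|\mathcal S\chi\|_\F)\le2\omega(r_n)+\nu_n\|\chi\|_\F.
\]
Thus $\|\chi\|_\F\le4\omega(r_n)$ and $\|\mathcal U_{r_n}\chi\|_\F\le4\nu_n$. Put $\xi^{n+1}=\xi^n+\chi$ and $v^{n+1}=v^n+\mathcal U_{r_n}\chi$. Then $X^{n+1}=X^n+\mathcal S\chi$, so the new defect is at most $\omega\big(4\omega(r_n)\|(I-\T_\eta)\mathcal S\|\big)$. By \eqref{delay}, this is at most $\omega(r_{n+1})$ for some $\eta$ that does not depend on $Y$.

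The increments are summable uniformly in $Y$. The limit is therefore continuous and causal, it has defect $0$, and $\|v\|_\F\le\varepsilon$.
\end{proof}

We now turn to the counterexamples.

\begin{definition}
A modulus $\omega$ is \emph{obstructive} for $C$ if there is a bounded map $g:\HH\to L_2^0$, with $\|g(x)-g(y)\|\le K\omega(\|x-y\|)$ for some $K$, that has the following property. Whenever $f$ is bounded, Borel and Lipschitz in the state uniformly in $t$, equation \eqref{sys} has no mild solution for any control and any initial state.
\end{definition}

Our coefficients are Brownian vector fields in the spirit of \cite{LR}. They are built from the Gaussian kernel, as in Schoenberg's embedding theorems \cite{Sc}.

\begin{lemma}\label{feat}
For $0\le a\le1$ there is a map $\Psi_a:\HH\to\ell^2$ with $1\le\|\Psi_a\|^2\le2$ such that, for $s=\|x-y\|>0$,
\[
\frac13\,\frac{s^2}{\max(s,a)}\,\mathbf 1_{s\le1}\le\|\Psi_a(x)-\Psi_a(y)\|^2\le6\,\frac{s^2}{\max(s,a)}.
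\]
\end{lemma}
\begin{proof}
The map $\gamma(x)=e^{-\|x\|^2/2}(x^{\otimes n}/\sqrt{n!})_{n\ge0}$ takes values in a separable Hilbert space and satisfies $\langle\gamma(x),\gamma(y)\rangle=e^{-\|x-y\|^2/2}$. Put $\Psi_a(x)=(\sqrt z\,\gamma(x/z))_z$, where $z$ runs over those of the numbers $1,\frac12,\frac14,\dots$ that are at least $a$. Then $\|\Psi_a\|^2=\sum z\in[1,2]$, and
\[
\|\Psi_a(x)-\Psi_a(y)\|^2=\sum_z2z\big(1-e^{-s^2/(2z^2)}\big).
\]
Each term is at most $\min(s^2/z,2z)$, so the sum is at most $6s$ and, if $a>0$, at most $2s^2/a$. If $s\le1$, take the smallest $z\ge\max(s,a)$. It is less than $2\max(s,a)$, and its term is at least $3s^2/(4z)$.
\end{proof}

Both constructions below have the same form. Let $E_k\subset\mathcal D(A)$ be mutually orthogonal subspaces of finite dimensions $d_k$, with orthogonal projections $P_k$ and orthonormal bases $(\phi_{k,l})_l$. Split $(w_i)$ into disjoint infinite families $W^{k,l}$. Given maps $\Phi_k:\HH\to\ell^2$, define $g$ by
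\begin{equation}\label{gdef}
g(x)\dd W=\sum_k\sum_{l=1}^{d_k}d_k^{-1/2}\langle\Phi_k(x),\mathrm dW^{k,l}\rangle\,\phi_{k,l}.
\end{equation}
Then $\|g(x)\|^2=\sum_k\|\Phi_k(x)\|^2$ and $\|g(x)-g(y)\|^2=\sum_k\|\Phi_k(x)-\Phi_k(y)\|^2$.

Suppose that $g$ is bounded and continuous, and that $X$ is a mild solution with control $u$. The pair $(X,u)\in C(J;\HH)\times L^1(J;\UU)$ is a Borel function of $W$. Let $(X',u')$ be the same function of $W^\rho$. Then $X'$ is a mild solution driven by $W^\rho$, with control $u'$ and the same initial state. We work in the filtration of $(W,\widetilde W)$ and put
\[
D=X-X',\qquad v=u-u',\qquad N=\int_0^\cdot g(X)\dd W-\int_0^\cdot g(X')\dd W^\rho.
\]
Lemmas \ref{copy} and \ref{weak} give
\begin{gather}
\sup_J\|D\|+\int_0^c\|v\|\dd t\to0\quad\text{in probability as }\rho\to1,\label{close}\\
P_kD(t)=P_kN(t)+\int_0^t\Big[(AP_k)^*(D+\theta*D)+P_kCv+P_k\big(f(s,X)-f(s,X')\big)\Big]\mathrm ds.\label{proj}
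\end{gather}
The coordinates of $P_kN$ are orthogonal martingales with a common bracket $q_k/d_k$, where
\begin{equation}\label{brk}
\dot q_k=\rho\|\Phi_k(X)-\Phi_k(X')\|^2+(1-\rho)\big(\|\Phi_k(X)\|^2+\|\Phi_k(X')\|^2\big).
\end{equation}
We shall contradict \eqref{close}. The boundary case of exponent $1/2$ needs only one subspace.

\begin{lemma}\label{half}
Every modulus with $\liminf_{r\to0}\omega(r)/\sqrt r>0$ is obstructive for every $C$.
\end{lemma}
\begin{proof}
Take $E_1=\operatorname{span}(e_1,e_2)$ and $\Phi_1=\Psi_0$. Then $g$ is bounded and $\frac12$-H\"older, so it has modulus $K\omega$. Suppose that a mild solution exists, and write \eqref{proj} as $P_1D=P_1N+\int_0^\cdot b\dd s$. Fix $0<\delta<\min(1,c/48)$. Let $\tau$ be the first time at which $\|D\|$ or $\int_0^\cdot\|b\|$ reaches $\delta$, with $\tau=c$ if there is none. By \eqref{close}, $\E\tau\to c$ as $\rho\to1$.

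Put $\eta=1-\rho$ and $V(y)=(\|y\|^2+\eta^2)^{1/2}$ on $E_1$. Then $\|\nabla V\|\le1$ and $\Delta V\ge1/V$. Before time $\tau$, \eqref{brk} gives $\dot q_1\ge\frac16\|D\|+2\eta\ge\frac16V(P_1D)$. The second-order term in It\^o's formula is thus $\frac14\dot q_1\Delta V\ge\frac1{24}$, and
\[
\delta+\eta\ge\E V(P_1D(\tau))\ge\eta-\delta+\E\tau/24.
\]
So $\E\tau\le48\delta<c$ for all $\rho$, a contradiction.
\end{proof}

For smoother coefficients, the noise at each scale must enter in directions where $C$ is too weak to cancel it. The next theorem is our main construction.

\begin{theorem}\label{obst}
Let $(a_k)_{k\ge1}$ be a sequence in $(0,1]$ with $\sup_ka_{k+1}/a_k<\frac12$. Put
\[
n_k=\lceil\log_2(a_k/a_{k+1})\rceil,\qquad T_k=\sum_{l\ge k}n_l2^{-l},
\]
and assume $T_1<\infty$. Suppose that there is $K$ such that, for all large $k$, some subspace $V_k\subset\mathcal D(A)$ of dimension at least $4k^2$ satisfies
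\begin{equation}\label{sub}
T_k\|A\phi\|^2\le K2^k\|\phi\|^2,\qquad T_k\|C^*\phi\|\le Ka_{k+1}\|\phi\|,\qquad\phi\in V_k.
\end{equation}
Then every modulus with $\liminf_k\omega(a_k)^2/(2^ka_k^2)>0$ is obstructive for $C$.
\end{theorem}
\begin{proof}
Put $\psi_r(s)=\min(s^2,rs)$, and let
\[
K_1=4+K+2(1+c\|\theta\|_\infty)\sqrt K,\qquad\lambda=384\,eK_1^2.
\]

\step{1}{The coefficient.} Let the subspaces $V_k$ exist for $k\ge k_0$. Since $\sum_{l=1}^k(2l+2)\le4k^2$, we can choose successively, for $k\ge k_0$, mutually orthogonal subspaces $E_k\subset V_k$ of dimension $2k+2$. Define $g$ by \eqref{gdef} with $\Phi_k=(\lambda2^ka_k)^{1/2}\Psi_{a_k}$.

The numbers $2^ka_k$ decrease at least geometrically, so $g$ is bounded. Let $s=\|x-y\|\in(a_{k+1},a_k]$ with $k\ge k_0$. By Lemma \ref{feat},
\[
\|g(x)-g(y)\|^2\le6\lambda\Big(s^2\sum_{l\le k}2^l+s\sum_{l>k}2^la_l\Big)\le K'2^ks^2\le K''\omega(s)^2,
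\]
where the last inequality uses $\omega(s)/s\ge\omega(a_k)/a_k$. For $s>a_{k_0}$ the same bound follows from the boundedness of $g$.

Suppose now that a mild solution exists for some $f$ with Lipschitz constant $L_f$. By \eqref{brk} and Lemma \ref{feat},
\begin{equation}\label{rate}
\dot q_k\ge\frac\lambda6\,2^k\psi_{a_k}(\|D\|)\,\mathbf 1_{\|D\|\le1}+2(1-\rho)\lambda2^ka_k.
\end{equation}

\step{2}{A sequence of scales.} Choose $k_1\ge k_0$ with $T_{k_1}\le\min(c/2,1/8)$ and $L_fT_{k_1}\le1$. List the numbers
\[
a_k(a_{k+1}/a_k)^{i/n_k},\qquad k\ge k_1,\quad0\le i<n_k,
\]
as $r_0>r_1>\cdots$. Let $k(j)$ be the index $k$ that belongs to $r_j$, and put $\tau_j=2^{-k(j)}$. Then
\[
r_{j+1}\ge r_j/2,\qquad\tau_{j+1}\ge\tau_j/2,\qquad a_{k(j)+1}<r_j\le a_{k(j)},\qquad\sum_{i\ge j}\tau_i\le T_{k(j)}.
\]
Fix $\rho$ and a deterministic time $t_*\in[0,c/2]$. The times $t_j=t_*+\sum_{i\ge j}\tau_i$ lie in $J$ and decrease to $t_*$. Define the events
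\begin{align*}
\Omega_*&=\Big\{\sup_J\|D\|\le r_0\sqrt{\tau_0},\quad\int_{t_*}^t\|v\|\dd s\le t-t_*\ \text{ for all }t\in[t_*,c]\Big\},\\
G_j&=\Big\{\int_{t_*}^{t_j}\psi_{r_j}(\|D\|)\dd s\ge r_j^2\tau_j\Big\},\qquad
B_j=\Big\{q_{k(j)}(t_{j+1})-q_{k(j)}(t_*)\ge\frac{\lambda r_j^2}{48}\Big\}.
\end{align*}
The event $G_j$ says that the two solutions have separated to the scale $r_j$ by time $t_j$. Since $t_0-t_*\le1/8$, we have $\Omega_*\cap G_0=\emptyset$.

\step{3}{Separation produces noise.} On $\Omega_*$ we have $\|D\|\le1$. Also $\psi_{a_{k(j)}}\ge\psi_{r_{j+1}}$. So on $\Omega_*\cap G_{j+1}$, the first term of \eqref{rate} with $k=k(j)$ has an integral over $[t_*,t_{j+1}]$ of at least $\frac\lambda6\tau_j^{-1}r_{j+1}^2\tau_{j+1}\ge\lambda r_j^2/48$. The integral of the second term is always at least $(1-\rho)\lambda r_j$. Hence
\begin{equation}\label{noise}
\Omega_*\cap G_{j+1}\subset B_j\ \text{ for all }j,\qquad\PP(B_j)=1\ \text{ whenever }r_j\le48(1-\rho).
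\end{equation}

\step{4}{Noise produces separation at the next scale.} We claim that
\begin{equation}\label{sep}
\PP\big((\Omega_*\cap B_j)\setminus G_j\big)\le2\tau_j.
\end{equation}
Write $k=k(j)$. For $t\ge t_*$ put
\[
\mathcal M(t)=P_k\big(N(t)-N(t_*)\big),\qquad Z(t)=P_kD(t_*)+(AP_k)^*\int_{t_*}^t\int_0^{t_*}\theta(s-\sigma)D(\sigma)\dd\sigma\dd s.
\]
The vector $Z(t)$ contains the whole memory of $[0,t_*]$. It may be much larger than $r_j$, but it is measurable at time $t_*$. By \eqref{proj}, for $t\in[t_*,t_j]$,
\begin{equation}\label{err}
\|P_kD(t)-Z(t)-\mathcal M(t)\|\le\big((1+c\|\theta\|_\infty)\|AP_k\|+L_f\big)\int_{t_*}^{t_j}\|D\|\dd s+\|C^*P_k\|\int_{t_*}^{t_j}\|v\|\dd s.
\end{equation}
Note that $s\le\psi_r(s)/r+\psi_r(s)^{1/2}$. Outside $G_j$, every interval $I\subset[t_*,t_j]$ with $|I|\ge\tau_j$ therefore satisfies
\[
\int_I\|D\|\dd s\le r_j\tau_j+r_j\sqrt{|I|\tau_j}\le2r_j\sqrt{|I|\tau_j}.
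\]
On $\Omega_*\setminus G_j$, the two integrals in \eqref{err} are thus at most $2r_j\sqrt{T_k\tau_j}$ and $T_k$, and the mean of $\|D\|$ over $[t_{j+1},t_j]$ is at most $2r_j$. By \eqref{sub} and the choice of $k_1$,
\[
\|AP_k\|\sqrt{T_k\tau_j}\le\sqrt K,\qquad L_f\sqrt{T_k\tau_j}\le1,\qquad\|C^*P_k\|\,T_k\le Kr_j.
\]
Consequently, on $\Omega_*\setminus G_j$,
\[
\frac1{\tau_j}\int_{t_{j+1}}^{t_j}\|Z(t)+\mathcal M(t)\|\dd t\le K_1r_j.
\]
On the event in \eqref{sep}, at least half of the times $t\in[t_{j+1},t_j]$ therefore satisfy both
\[
\|Z(t)+\mathcal M(t)\|\le2K_1r_j\qquad\text{and}\qquad q_k(t)-q_k(t_*)\ge\lambda r_j^2/48.
\]
For each fixed $t$, Lemma \ref{ball} bounds the probability of this by $(192\,eK_1^2/\lambda)^k=2^{-k}=\tau_j$. Fubini's theorem gives \eqref{sep}.

\step{5}{The contradiction.} By \eqref{noise} and \eqref{sep}, we have $\PP(\Omega_*\setminus G_j)\le\PP(\Omega_*\setminus G_{j+1})+2\tau_j$ for all $j$, and $\PP(\Omega_*\setminus G_j)\le2\tau_j$ for large $j$. Hence
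\[
\PP(\Omega_*)=\PP(\Omega_*\setminus G_0)\le2T_{k_1}\le\tfrac14
\]
for every $\rho\in[\frac12,1)$ and every $t_*\in[0,c/2]$.

On the other hand, by the Hardy--Littlewood maximal inequality, the set of $t_*$ at which the second condition in $\Omega_*$ fails has measure at most $2\int_0^c\|v\|\dd t$. So \eqref{close} implies that $\frac2c\int_0^{c/2}\PP(\Omega_*)\dd t_*\to1$ as $\rho\to1$. This is a contradiction.
\end{proof}

\section{Approximate controllability results}\label{s4}

We add two hypotheses.
\begin{enumerate}
\item[\textbf{(H2)}] The map $\zeta:J\times\HH\to\HH$ is bounded, measurable in time and continuous in the state.
\item[\textbf{(H3)}] The deterministic linear system is approximately controllable on $[0,\delta]$ for every $\delta\in(0,c]$. Equivalently, $C^*R(\cdot)x=0$ on such an interval implies $x=0$.
\end{enumerate}

\begin{remark}\label{auto}
Condition \eqref{S} implies \textbf{(H3)}. Indeed, $\omega(r)/r\ge\omega(1)$ for $r\le1$, so \eqref{S} forces $\Lambda$ to be unbounded. Hence $\ker C^*\cap\mathcal D(A)=\{0\}$. If $C^*R(\cdot)x=0$ on $[0,\delta]$, then $\int_0^tR(s)x\dd s$ lies in this space for $t\le\delta$, by Lemma \ref{res}. Differentiating at $t=0$ gives $x=0$.
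\end{remark}

\begin{theorem}\label{suff}
Assume \textbf{(H1)} and \textbf{(H2)}. Suppose that \eqref{S} holds, or that \eqref{O} and \textbf{(H3)} hold. Then the system \eqref{sys}--\eqref{init} is approximately controllable.
\end{theorem}
\begin{proof}
By Remark \ref{auto}, \textbf{(H3)} holds in both cases. We apply the regularized Gramian control of \cite{Ma} on a short final interval, a device used in \cite{BG}. Fix a target $y\in L^2(\Omega,\F_c;\HH)$, a number $\varepsilon>0$, and the corresponding map of Theorem \ref{exist}. Let $\|\cdot\|_2$ be the norm of $L^2(\Omega;\HH)$, and let $\mathcal B\subset\HH$ be the centred closed ball of radius $c\sup\|\zeta\|$.

\step{1}{Steering from each $x\in\mathcal B$.} Choose $c'<c$ so close to $c$ that $y'=\E[y\mid\F_{c'}]$ satisfies $\|y-y'\|_2\le\varepsilon$, and that $\|\int_{c'}^cR(c-s)\,\xi(\mathrm ds)\|_2\le\varepsilon$ for every $\xi$ bounded by $\sup\|F\|$. Let $\xi^x$ be the first component of the image of $R(\cdot)x$, and put
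\[
Z_x=R(c)x+\int_0^{c'}R(c-s)\,\xi^x(\mathrm ds),\qquad\Gamma=\int_{c'}^cR(c-s)CC^*R(c-s)\dd s.
\]
By \textbf{(H3)}, $\Gamma$ is injective, so the contractions $S_\nu=\nu(\nu I+\Gamma)^{-1}$ tend strongly to $0$ as $\nu\downarrow0$. Compactness gives $\|S_\nu R(t)\|\to0$ for each $t>0$. By \eqref{iso} and dominated convergence, we can fix $\nu$ with $\|S_\nu(y'-Z_x)\|_2\le\varepsilon$ for all $x\in\mathcal B$. The control
\[
u^x(t)=\mathbf 1_{t>c'}\,C^*R(c-t)(\nu I+\Gamma)^{-1}(y'-Z_x)
\]
belongs to $L^2_\F(\UU)$, because $y'-Z_x$ is $\F_{c'}$-measurable.

Let $(\xi,v)$ be the image of $R(\cdot)x+Lu^x$, and let $X^x$ be the resulting mild solution with control $u^x+v$. By causality, $\xi=\xi^x$ on $[0,c']$. Therefore
\[
X^x(c)=y'-S_\nu(y'-Z_x)+(Lv)(c)+\int_{c'}^cR(c-s)\,\xi(\mathrm ds),
\]
and $\|X^x(c)-y\|_2\le(3+M\|C\|\sqrt c)\,\varepsilon$ for all $x\in\mathcal B$.

\step{2}{The nonlocal condition.} Let $x_n\to x$ weakly in $\mathcal B$. Then $R(t)x_n\to R(t)x$ in norm for each $t>0$, and hence also in $L^2(J;\HH)$. It follows in turn that $\xi^{x_n}$, $Z_{x_n}$, $u^{x_n}$ and $X^{x_n}$ converge in $L^2$ to $\xi^x$, $Z_x$, $u^x$ and $X^x$. By \textbf{(H2)}, $\E h(X^{x_n})\to\E h(X^x)$ in $\HH$. Thus $x\mapsto\E h(X^x)$ is a continuous compact map of $\mathcal B$ into itself. Schauder's theorem, applied in $\HH$, gives an $x$ for which \eqref{init} holds.
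\end{proof}

We call a modulus $\omega$ \emph{admissible} for $C$ if the system is approximately controllable for all $f,g,\zeta$ that satisfy \textbf{(H1)} and \textbf{(H2)}. An obstructive modulus is not admissible. We can now state the main result.

\begin{theorem}\label{main}
Let $\OO\subset\mathbb R^d$ be a bounded, connected, smooth domain, and let $A$ be the Dirichlet Laplacian on $\HH=L^2(\OO)$.
\begin{enumerate}
\item[(a)] Let $C=(-A)^{-\beta}$ with $\beta\ge0$, and put $\alpha_\beta=\frac{1+2\beta}{2+2\beta}$. A modulus $\omega$ is admissible if $\liminf_{r\to0}\omega(r)/r^{\alpha_\beta}=0$, and obstructive otherwise.
\item[(b)] Let $C$ be multiplication by the indicator of a nonempty open set that is not dense in $\OO$, or let $C$ have finite rank and satisfy \textbf{(H3)}. A modulus is admissible if it satisfies \eqref{O}, and obstructive otherwise.
\item[(c)] Let $C$ be multiplication by any $b\in L^\infty(\OO)$, and define $\alpha_*\in[\frac12,1]$ by \eqref{alpha}. The modulus $r^\alpha$, $0<\alpha\le1$, is admissible if $\alpha>\alpha_*$ and obstructive if $\alpha<\alpha_*$.
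\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a)} We have $\Lambda(r)\ge\inf_{\mu>0}\max(\mu,r^{-1}\mu^{-\beta})\ge r^{-1/(1+\beta)}=r^{2\alpha_\beta-2}$. So the stated condition implies \eqref{S}, and Theorem \ref{suff} applies.

Suppose that the condition fails. For $\beta=0$ we use Lemma \ref{half}. For $\beta>0$ we take $a_k=2^{-(1+\beta)k}$ in Theorem \ref{obst}. Then $T_k=\lceil1+\beta\rceil2^{1-k}$ and $2^ka_k^2=a_k^{2\alpha_\beta}$. It is therefore enough to find, for large $k$, a subspace $V_k\subset\mathcal D(A)$ with
\begin{equation}\label{pow}
\dim V_k\ge4k^2,\qquad\|A\phi\|\le2^{k+1}\|\phi\|,\qquad\|C^*\phi\|\le2^{-\beta k}\|\phi\|\qquad(\phi\in V_k).
\end{equation}
Take the span of the $e_n$ with $2^k<\mu_n\le2^{k+1}$. By Weyl's law its dimension is of order $2^{kd/2}$.

\medskip\noindent\emph{(b)} Halanay and Pandolfi \cite[Theorem 2]{HP} proved that the linear heat equation with a $C^1$ memory kernel, on a bounded $C^2$ domain, is approximately controllable in any positive time from any nonempty open subset. So \textbf{(H3)} holds in both cases, and \eqref{O} is sufficient by Theorem \ref{suff}.

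Suppose that \eqref{O} fails, and normalize $\omega(1)=1$. The function $\omega(r)^2/r^2$ is continuous, nonincreasing and unbounded. Hence there are $1>s_1>s_2>\cdots$ with $\omega(s_k)^2=2^ks_k^2$, and
\[
\sum_k2^{-k-1}\log\frac{s_k}{s_{k+1}}\le\int_0^1\frac{r\dd r}{\omega(r)^2}<\infty.
\]
Put $a_k=4^{-k}s_k$. Then $a_{k+1}/a_k\le\frac14$, $T_1<\infty$ and $\omega(a_k)^2\ge2^ka_k^2$.

To verify \eqref{sub}, it suffices to find $V_k\subset\ker C^*\cap\mathcal D(A)$ of dimension at least $4k^2$ on which $A$ has norm $O(k^4)$. For the localized control, choose a ball in $\OO$ that misses the control region. Let $V_k$ be spanned by $4k^2$ disjointly supported copies of a smooth bump in this ball, each rescaled to a diameter of order $k^{-2}$. If $C$ has rank $p$, take $V_k=\ker C^*\cap\operatorname{span}(e_1,\dots,e_{4k^2+p})$ and use $\mu_n=O(n^2)$.

\medskip\noindent\emph{(c)} The bounds $\mu_1\le\Lambda(r)\le\mu_1+\|C\|/r$ give $\alpha_*\in[\frac12,1]$. If $\alpha>\alpha_*$, then \eqref{S} holds. If $\alpha\le\frac12$, then Lemma \ref{half} applies.

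Let $\frac12<\alpha<\alpha_*$. Write $\alpha=\alpha_\beta$ with $\beta>0$, and put $a_k=2^{-(1+\beta)k}$. As in (a), we need to verify \eqref{pow}. The upper limit in \eqref{alpha} is less than $1/(1+\beta)$. So there is $\eta>0$ such that $\ell:=2\Lambda(a_k)\le2^{(1-\eta)k}$ for large $k$. Choose $\phi\in\mathcal D(A)$ with
\[
\|\phi\|=1,\qquad\|A\phi\|\le\ell,\qquad\|b\phi\|\le a_k\ell.
\]
Then $\|\nabla\phi\|\le\sqrt\ell$. We obtain many such functions by modulation. Put $p=4k^2$, $\nu=8p\sqrt\ell$ and $\phi_i(z)=\phi(z)\cos(i\nu z_1)$ for $1\le i\le p$. For every nonzero integer $i$, integration by parts gives
\[
\Big|\int_\OO\phi^2\cos(i\nu z_1)\dd z\Big|\le\frac{2\sqrt\ell}\nu=\frac1{4p}.
\]
Each entry of the Gram matrix of $(\phi_i)$ thus differs from that of $\frac12I$ by at most $1/(4p)$, so this matrix is at least $\frac14I$. Moreover,
\[
\|A\phi_i\|\le(\sqrt\ell+p\nu)^2\le81p^4\ell,\qquad\|b\phi_i\|\le a_k\ell.
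\]
The span $V_k$ of the $\phi_i$ therefore has dimension $p$. On it, $A$ and $C^*$ have norms at most $162p^{9/2}\ell$ and $2\sqrt p\,a_k\ell$. Since $\ell\le2^{(1-\eta)k}$ and $2^ka_k=2^{-\beta k}$, we obtain \eqref{pow} for large $k$.
\end{proof}

\section{Example}\label{s5}

Take $\OO=(0,1)$ and $\theta(t)=e^{-t}$. For $m>0$ consider
\begin{equation}\label{ex}
\mathrm dX=\Big[\partial_z^2X+\int_0^te^{-(t-s)}\partial_z^2X(s)\dd s+\big|z-\tfrac12\big|^mu+f(t,X)\Big]\mathrm dt+g(t,X)\dd W,
\end{equation}
with Dirichlet boundary conditions and the initial condition \eqref{init}. We claim that $\Lambda(r)$ is of exact order $r^{-2/(m+2)}$ as $r\to0$.

The upper bound follows by testing with a bump of width $r^{1/(m+2)}$ centred at $\frac12$. For the lower bound, put $\ell=2\Lambda(r)$ and choose a unit vector $\phi$ with $\|\phi''\|\le\ell$ and $\|C^*\phi\|\le r\ell$. Then $\|\phi\|_\infty^2\le2\|\phi'\|\le2\sqrt\ell$. At least half of the mass of $\phi^2$ therefore lies where $|z-\frac12|\ge1/(8\sqrt\ell)$. Hence $r\ell\ge2^{-1/2}(8\sqrt\ell)^{-m}$, which proves the claim.

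By Theorem \ref{main}(c), the critical H\"older exponent of \eqref{ex} is
\[
\alpha_*=\frac{m+1}{m+2}.
\]
It equals $\frac12$ for the constant weight, and a simple zero of the weight raises it to $\frac23$. If the weight is replaced by the indicator of $(0,\frac12)$, Theorem \ref{main}(b) applies. No H\"older exponent below $1$ is then admissible, and a modulus equal to $r\log^p(1/r)$ near $0$, with $p\ge0$, is admissible exactly when $p\le\frac12$.

Finally, take $f=0$, $\zeta=0$ and any of the coefficients $g$ that make a modulus obstructive for \eqref{ex}. The resolvent operator is compact, the linear system is approximately controllable, and $g$ is bounded and continuous. The growth functions in \cite{Ly} can be taken constant, so the inequality required there holds for every large radius. Yet the reachable set is empty. Thus \cite[Theorem 4.2]{Ly}, with the filtration generated by $W$ as specified there, needs an additional assumption on $g$.

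\section{Conclusion}

For stochastic heat equations with scalar memory and bounded coefficients, the control operator decides how far the Lipschitz condition can be relaxed. We have found all admissible moduli for negative powers of the Laplacian, for localized controls, and for finite-rank controls satisfying \textbf{(H3)}. We have also found the critical H\"older exponent for every bounded control weight. These thresholds do not depend on the memory kernel or on the time horizon.

Our counterexamples use infinitely many Brownian motions, and their coefficients are not pointwise functions of the state. We do not determine the thresholds for finite-dimensional noise, for pointwise coefficients, or for control operators whose range has finite positive codimension. The case $\alpha=\alpha_*$ for a general weight is also left open.

\end{document}
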